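\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Vc}{\mathcal{V}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Approximate Capacity of the $K$-User Fading Interference Channel with a Rate-Limited Cognitive Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the InterFerence Channel with a Cognitive Relay (IFC-CR), a relay is told the messages of all sources in advance. This paper determines how much of that knowledge the relay needs. There are $K$ source-destination pairs, and a relay with $M$ antennas obtains only $C_k$ bits per channel use from source $k$. For single-antenna users, equal powers and i.i.d.\ Rayleigh fading known in advance to all nodes, we find the capacity region to within a gap that depends only on $K$ and $M$. The same polytope is the Degrees of Freedom (DoF) region for almost all fixed gains. With $K\ge M+2$ and $c$ DoF of cognition per source, the sum DoF is $(K+\min\{M,Kc\})/2$. The relay therefore provides the whole sum-DoF gain of full cognition while knowing only a fraction $2M/(K+M)$ of each message. For users with $a$ transmit and $b$ receive antennas, equal cognition rates and $K\ge a+b+3$, we find the fading sum capacity to within a constant gap for every $M$. The inner bound comes from a new scheme in which the destinations combine the signal dimensions that interference alignment discards. The relay then acts as a large array, and most of the interference cancels without its help.
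\end{abstract}

\begin{IEEEkeywords}
Cognitive relay; Constant gap; Degrees of freedom; Inner bound; Interference alignment; Limited cognition; Outer bound.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{ognitive} network models give some nodes the messages of others for free. In the IFC-CR studied by Rini, Tuninetti, Devroye and Goldsmith~\cite{RTDG}, a relay holds the messages of two interfering sources and serves both destinations with one signal. The free knowledge stands in for what a real relay would learn over a wire or over the air.

The authors of~\cite{RTDG} ask how a single relay signal should serve several pairs at once, and whether the techniques of small networks remain adequate in larger ones. In a large network the cognition assumption itself becomes the main concern. With $K$ users, the messages add up to about $K/2$ times the capacity of a link. The relay appears to need all of them, since it cannot cancel interference that it does not know.

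We show that it needs far less. For $K\ge M+2$ single-antenna users, an $M$-antenna relay attains the sum DoF of full cognition from a total of $M$ DoF of information, whatever the value of $K$, and no smaller total suffices. This follows from a description of the whole tradeoff between message rates and cognition rates.

\subsection{Past Work}

The two-user IFC-CR goes back to~\cite{SE}. It has two DoF for generic gains~\cite{SVJS}. General bounds appear in~\cite{RTDG}, and constant-gap results for several symmetric regimes in~\cite{DRDT}. Partial message knowledge is raised in~\cite{DRDT}, where it is noted to prevent complete neutralization.

The $K$-user InterFerence Channel (IFC) has $K/2$ DoF~\cite{CJ}. This value is attained by pairing fading states~\cite{NGJV} and, for almost all fixed gains, by monomial constellations~\cite{MGMK,MA}. A causal relay with links of ordinary strength does not raise it~\cite{CJ2}.

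A fully cognitive single-antenna relay for $K$ users was considered in~\cite{CS}. Wang and Sezgin~\cite{WS} achieved $(K+1)/2$ DoF for $K\ge3$ and proved this optimal for odd $K$, leaving a gap for even $K$. (The value $2K/3$ stated in~\cite{CS} exceeds our outer bound when $K\ge4$.)

With $a$ transmit and $b$ receive antennas per user and no relay, $Kab/(a+b)$ DoF are achievable, and this is optimal for large $K$~\cite{GMK}. Related converse arguments appear in~\cite{WSJ,Sun}. Rate-limited links between the users themselves are treated in~\cite{WT,NMC}. We know of no earlier characterization for $K$ users and a rate-limited cognitive relay.

\subsection{Paper Main Contributions}

All nodes know the gains, and all transmitters have the same power. Unless stated otherwise, the results hold to within a constant gap under i.i.d.\ Rayleigh fading, and in DoF for almost all fixed gains.

\smallskip
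\noindent 1) Outer Bound:

{\bf A bound for arbitrarily dependent inputs.} It comes from an inequality of Brascamp--Lieb type and has no parity restriction on $K$.

\smallskip
\noindent 2) Inner Bound:

{\bf Relaying through the aligned dimensions.} The scheme turns channel uses into relay antennas. The relay needs only a few linear combinations of each source's symbols.

\smallskip
\noindent 3) Capacity:
\begin{enumerate}[a)]
\item {\bf The whole region for single-antenna users,} for all $K$, $M$ and cognition rates. Limited cognition adds only two-user constraints to the region of full cognition.
\item {\bf A majority threshold.} With single-antenna users, a relay that knows some messages fully, and nothing about the others, raises the sum DoF exactly when it knows more than half of them.
\item {\bf The sum capacity for multi-antenna users,} for equal cognition rates, $K\ge a+b+3$ and every $M$.
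\end{enumerate}

\smallskip
\noindent 4) Causal Relays:

{\bf Cognition without a genie.} For $K\ge M+2$ single-antenna users, a causal relay attains the sum DoF of full cognition in two settings. In the first, the gains fade and the relay listens on one extra band. In the second, the gains are fixed and generic, and the relay listens in band, in full duplex, at twice the SNR in dB.

\subsection{Paper Organization}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:outer} and~\ref{sec:inner} give the outer and inner bounds, which are matched in Section~\ref{sec:cap}. Section~\ref{sec:causal} treats causal relays, and Section~\ref{sec:concl} lists open problems. The longer proofs are in the appendices.

\section{Channel Model}
\label{sec:model}

There are $K\ge2$ sources with $a$ antennas each, $K$ destinations with $b$ antennas each, and a relay with $M\ge1$ antennas. We write $r=a+b$. Destination $k$ observes
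\[
Y_k=\sum_{j=1}^K H_{kj}X_j+G_kX_c+Z_k ,
\]
where the noise entries are independent $\mathcal N_\CC(0,1)$ variables. We call $H_{kk}$ a \emph{direct} matrix, $H_{kj}$ with $j\ne k$ a \emph{cross} matrix, and $G_k$ a \emph{relay} matrix. Together they form a $Kb\times(Ka+M)$ matrix $H$.

In the \emph{fading model}, the entries of $H$ are $\mathcal N_\CC(0,1)$, independent across entries and time. In the \emph{fixed model}, $H$ is constant. In both, all nodes know the sequence $H^n$ over the block-length $n$ in advance.

The messages $W_k\in[1:2^{nR_k}]$ are independent and uniform, and $W$ denotes their tuple. Source $k$ maps $(W_k,H^n)$ to a codeword $X_k^n$ and to an index $J_k\in[1:2^{nC_k}]$. The relay maps $(J_1,\dots,J_K,H^n)$ to $X_c^n$. Every codeword has energy at most $nP$. Destination $k$ decodes $W_k$ from $(Y_k^n,H^n)$. The capacity region is the closure of the set of rates achievable with vanishing average error probability.

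We call $C_k$ a \emph{cognition rate}. Two special cases are:
\begin{itemize}
\item the IFC, when all $C_k=0$;
\item the $K$-user form of the IFC-CR of~\cite{RTDG}, when all $C_k=\infty$.
\end{itemize}

Let $p=\log(1+P)$. A term $O(1)$ is bounded independently of $P$, of the $C_k$ and of the code. It may depend on $K,M,a,b$, and in the fixed model also on $H$. Two regions are \emph{within a constant gap} if, for some $\Delta=O(1)$, the map $R\mapsto((R_k-\Delta)^+)_k$ sends each into the other. For $C_k=c_kp$, the DoF region is the set of limits of $R/p$ along achievable rates as $P\to\infty$.

\section{Outer Bounds}
\label{sec:outer}

The bounds of this section hold in the fading model, and for almost all $H$ in the fixed model.

\begin{thm}{\bf Single-antenna users.}
\label{thm:out1}
If $a=b=1$, every achievable rate tuple satisfies the following, up to an additive $O(1)$:
\begin{subequations}\label{eq:region}
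\begin{align}
R_k&\le p, \label{eq:r1}\\
R_j+R_k&\le p+C_k, && j\ne k, \label{eq:r2}\\
\sum_{k\in S}R_k&\le \frac{|S|+M}{2}\,p, && S\subseteq[1:K],\ |S|\ge M+2. \label{eq:r3}
\end{align}
\end{subequations}
\end{thm}

\begin{thm}{\bf Multi-antenna users.}
\label{thm:out2}
Let $K\ge a+b+3$ and define
\begin{equation}
D=\min\Big\{Kb,\ \max\Big\{a+M,\ \frac{b(Ka+M)}{a+b}\Big\}\Big\}.
\label{eq:D}
\end{equation}
Every achievable rate tuple satisfies
\begin{subequations}
\begin{align}
\sum_kR_k&\le Dp+O(1), \label{eq:m1}\\
\sum_kR_k&\le \frac{b}{a+b}\Big(Kap+\sum_kC_k\Big)+O(1). \label{eq:m2}
\end{align}
\end{subequations}
\end{thm}

\begin{IEEEproof}
Both theorems are proved in Appendix~\ref{app:outer}, using the inequality of Appendix~\ref{app:BL}.
\end{IEEEproof}

\begin{rem}
After decoding, destination $k$ knows $X_k$ as well as $Y_k$. It thus holds $a+b$ linear forms in the inputs, yet these carry at most $b$ DoF. For generic gains and enough users, they carry on average at least their proportional share of the information in all $Ka+M$ inputs. This explains the factor $b/(a+b)$. The argument does not use independence of the inputs, so it applies to any relay. The bounds~\eqref{eq:r2} and~\eqref{eq:m2} also use the standard step of conditioning on the shared indices~\cite{WT,NMC}.
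\end{rem}

\section{Inner Bounds}
\label{sec:inner}

We first build linear schemes for a structured pattern of gains. We then carry them over to the two channel models.

\subsection{Linear schemes}

A \emph{block} consists of $T$ channel uses, partitioned into groups, such that:
\begin{itemize}
\item the cross matrices are constant over the whole block;
\item the relay matrices are constant over each group;
\item the direct matrices change at every use.
\end{itemize}
Subject to these equalities, the gains are free variables.

In a \emph{linear scheme}, each source sends linear functions of its own data symbols, and the relay sends linear functions of the symbols of all sources. Without noise, each destination recovers its own symbols as linear functions of its outputs. All coefficients are rational functions, over $\mathbb Q$, of the free gains.

A symbol is \emph{shared} if the relay's signal depends on it, and \emph{local} otherwise. The scheme \emph{attains} $(d,c)$ if user $k$ has $d_kT$ symbols, at most $c_kT$ of which are shared.

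\begin{thm}{\bf Relaying through the aligned dimensions.}
\label{thm:scheme}
Let $n_0,n_1\ge0$ be integers with $N=n_0+n_1\ge1$. Let $f_1,\dots,f_K\in[0:N]$ satisfy
\begin{equation}
b\sum_kf_k\le MN+an_1,
\label{eq:budget}
\end{equation}
and put $f_k^*=\max_{j\ne k}f_j$. Assume one of the following:
\begin{enumerate}[(i)]
\item $a=b=1$;
\item $K>a$, $n_0n_1=0$, all $f_k$ equal $f$, and $rf\ge an_1$.
\end{enumerate}
Then there is a linear scheme with $T=rn_0+bn_1$ in which user $k$ has $b(an_0+bf_k)$ symbols. At least
\[
b\min\{an_0+bf_k,\ a(N-f_k^*)\}
\]
of them are local.
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:scheme}.
\end{IEEEproof}

\begin{rem}[The simplest instance]
Let $a=b=1$ and $K=MN$, and use $N$ groups of two channel uses. In group $t$, source $k$ sends a symbol $s_k(t)$ twice, and the relay sends a vector $v(t)$ twice. Destination $k$ obtains $s_k(t)$ from the difference of its two outputs, as in~\cite{NGJV}.

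It then removes its own signal from one output of each group and adds the $N$ results. This gives
\[
\sum_{j\ne k}H_{kj}\sigma_j+\sum_{t=1}^NG_k(t)v(t),
\qquad \sigma_j=\sum_{t=1}^Ns_j(t).
\]
The relay controls $MN=K$ free inputs here, so it can make this quantity equal to a new symbol $u_k$ at every destination.

Each user receives $N+1$ symbols, and the relay needs only two of them, $\sigma_k$ and $u_k$. Because the relay gains vary, the relay has many effective antennas. Because the cross gains do not, each interferer appears only through $\sigma_j$.
\end{rem}

\subsection{From linear schemes to achievable rates}

\begin{thm}
\label{thm:transfer}
Suppose that a linear scheme attains $(d,c)$, and let $C_k=c_kp$.
\begin{enumerate}[a)]
\item In the fading model, the rates $d_k(p-\Delta)^+$ are achievable, where $\Delta$ depends only on the scheme.
\item In the fixed model, $d$ lies in the DoF region for almost all $H$.
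\end{enumerate}
In both cases, $J_k$ is a fixed part of the message $W_k$.
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:transfer}.
\end{IEEEproof}

\section{Capacity to Within a Constant Gap}
\label{sec:cap}

\begin{thm}{\bf Capacity region for single-antenna users.}
\label{thm:main}
Let $a=b=1$. In the fading model, for all $P$ and $C_1,\dots,C_K$, the capacity region is within a constant gap of the set of non-negative tuples that satisfy~\eqref{eq:region}. The gap depends only on $K$ and $M$.

In the fixed model, for almost all $H$, the DoF region is given by~\eqref{eq:region} with $(d_k,c_k,1)$ in place of $(R_k,C_k,p)$.
\end{thm}

\begin{IEEEproof}
The converse is Thm.~\ref{thm:out1}. For achievability we may assume $C_k\le p$, since~\eqref{eq:r2} is redundant from that value on. The pairs $(d,c)\in[0,1]^{2K}$ that satisfy the normalized constraints form a polytope with finitely many vertices, all rational. By Thm.~\ref{thm:transfer} and time sharing, it suffices to attain each vertex with a linear scheme.

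Order the users so that $d_1\ge\dots\ge d_K$. Let $x=\min\{1/2,d_{M+2}\}$, with $x=0$ if $K<M+2$. We claim that
\begin{equation}
\sum_k(d_k-x)^+\le M+1-(M+2)x .
\label{eq:claim}
\end{equation}
If $K<M+2$, this follows from $d_k\le1$. If $x=d_{M+2}$, it is~\eqref{eq:r3} for $S=[1:M+2]$. If $d_{M+2}>1/2$, it is~\eqref{eq:r3} for $S=\{k:d_k>1/2\}$.

Choose $T$ so that
\[
n_0=xT,\quad n_1=(1-2x)T,\quad f_k=(d_k-x)^+T
\]
are integers. Then $f_k\le N=(1-x)T$, and~\eqref{eq:claim} is exactly~\eqref{eq:budget}. By Thm.~\ref{thm:scheme}, user $k$ has $\max\{d_k,x\}T$ symbols. Since $x\le d_2$,
\[
N-f_k^*=\Big(1-\max_{j\ne k}d_j\Big)T .
\]
Let user $k$ keep $d_kT$ symbols, taking the local ones first. At most $(d_k+\max_{j\ne k}d_j-1)^+T$ of them are shared. By~\eqref{eq:r2}, this is at most $c_kT$.
\end{IEEEproof}

\begin{cor}{\bf The cognition that the relay needs.}
\label{cor:price}
In the setting of Thm.~\ref{thm:main}, let $K\ge M+2$. If all $c_k=c$, the sum DoF is
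\[
\frac{K+\min\{M,Kc\}}{2}.
\]
For arbitrary $c_k$, reaching $(K+M)/2$ requires $\sum_kc_k\ge M$.
\end{cor}

\begin{IEEEproof}
Summing~\eqref{eq:r2} around a cycle through all users gives $2\sum_kd_k\le K+\sum_kc_k$. Also $2\sum_kd_k\le K+M$ by~\eqref{eq:r3}. The point $d_k=(1+\min\{M/K,c\})/2$ satisfies all the constraints.
\end{IEEEproof}

At $c=M/K$, the relay knows a fraction $c/d_k=2M/(K+M)$ of each message. With $100$ users and $10$ relay antennas, for example, knowing $2/11$ of each message raises the sum DoF from $50$ to $55$. Further knowledge adds nothing.

\begin{cor}{\bf Majority threshold.}
In the setting of Thm.~\ref{thm:main}, let the relay know $L\ge1$ messages fully and nothing about the others. The sum DoF is
\[
\frac K2+(2L-K)^+\delta,\qquad
\delta=\begin{cases}M/(2L),&L\ge M+2,\\ 1/2,&L\le M+1.\end{cases}
\]
\end{cor}

\begin{IEEEproof}
By symmetry and convexity, give $u$ DoF to each known user and $y$ DoF to each other user. By~\eqref{eq:r2}, $u+y\le1$ if $L<K$, and $y\le1/2$ if $K-L\ge2$.

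For $L\le K/2$, the sum is $L(u+y)+(K-2L)y\le K/2$, with equality at $u=y=1/2$.

For $L>K/2$, the sum is at most $K/2+(2L-K)(u-1/2)$, and $u\le1/2+\delta$ by~\eqref{eq:r1} and~\eqref{eq:r3}. Take $u=1/2+\delta$ and $y=1/2-\delta$. The DoF of a set $S$ with $|S|\ge M+2$ then exceed $|S|/2$ by at most $L\delta$ if $L\ge M+2$, and by at most $(2L-M-2)/2$ otherwise. Both quantities are at most $M/2$, so this point is feasible.
\end{IEEEproof}

\begin{thm}{\bf Sum capacity for multi-antenna users.}
\label{thm:mimo}
Let $K\ge a+b+3$ and $C_k=C$ for all $k$. In the fading model, the sum capacity is
\[
\min\Big\{Dp,\ \frac{Kb}{a+b}(ap+C)\Big\}+O(1),
\]
with $D$ as in~\eqref{eq:D}. In the fixed model with $C=cp$, the sum DoF is $\min\{D,Kb(a+c)/(a+b)\}$ for almost all $H$.
\end{thm}

\begin{IEEEproof}
The converse is Thm.~\ref{thm:out2}. By time sharing, it suffices to attain the sum DoF $Kab/r$ at $c=0$, and $D$ at $c^*=rD/(Kb)-a$. Apply case (ii) of Thm.~\ref{thm:scheme} with $N=Kb$. Each user then has at most $b(rf-an_1)$ shared symbols.
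\begin{itemize}
\item For $c=0$, take $n_1=0$ and $f=0$.
\item If $M\le Kb-r$, then $D=b(Ka+M)/r$ and $c^*=M/K$. Take $n_1=0$ and $f=M$.
\item If $M>Kb-r$, then $D=\min\{Kb,a+M\}$. Take $n_0=0$ and $f=D$. Here $rf\ge an_1$, because $D\ge(K-1)b\ge Kab/r$.
\end{itemize}
In the last two cases,~\eqref{eq:budget} holds, each user has $TD/K$ symbols, and $b(rf-an_1)=c^*T$. Thm.~\ref{thm:transfer} completes the proof.
\end{IEEEproof}

\begin{rem}
These theorems agree with the known results for simpler channels.
\begin{itemize}
\item Without cognition they give $K/2$ DoF~\cite{CJ} and $Kab/(a+b)$ DoF~\cite{GMK}.
\item With full cognition and $K=2$, Thm.~\ref{thm:main} gives two DoF~\cite{SVJS}.
\item With full cognition, $M=1$ and $K\ge3$, it gives $(K+1)/2$ DoF. This is the value of~\cite{WS}, now also for even $K$.
\end{itemize}
\end{rem}

\section{Causal Relays}
\label{sec:causal}

Suppose now that the relay has no prior knowledge. Its input may depend only on the gains and on what its $M$ antennas have already received. Let $F$ be the $M\times K$ matrix of gains from the sources to the relay.

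\begin{thm}
\label{thm:causal}
Let $a=b=1$ and $K\ge M+2$.
\begin{enumerate}[a)]
\item {\bf Out-of-band reception.} Suppose that the sources reach the relay only on a second band of the same width and power, which the destinations do not hear. If $H$ and $F$ are i.i.d.\ Rayleigh, the sum capacity per use of the main band is $\frac{K+M}{2}p+O(1)$.
\item {\bf In-band reception.} Suppose that a full-duplex relay observes $\sqrt P\,F(X_1,\dots,X_K)^{\mathsf T}$ in unit noise. For almost all fixed $(H,F)$, the sum capacity is $\frac{K+M}{2}p+o(p)$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:causal}.
\end{IEEEproof}

In either case the relay receives at most $2M$ DoF, so it cannot decode all the messages once $K>3M$. The genie-aided model nevertheless predicts the sum DoF correctly.

\section{Conclusion and Future Work}
\label{sec:concl}

For single-antenna users under i.i.d.\ Rayleigh fading, we have found the tradeoff between message rates and cognition rates to within a constant gap. The cognition needed for the full sum DoF scales with the relay's antennas and not with the number of users. The same holds for multi-antenna users when there are enough of them.

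Our gap is not evaluated numerically, and our schemes need exact channel knowledge and long blocks. The results do not cover links with different SNR exponents. Also open are the full region for multi-antenna users, their sum capacity when $K<a+b+3$, and the least source-relay SNR for which Thm.~\ref{thm:causal}b) holds.

\appendices

\section{An Inequality for Generic Linear Forms}
\label{app:BL}

Consider a family of functions $\varphi$ on the subspaces of a finite-dimensional vector space $\Vc$. We call $\varphi$ \emph{almost submodular} if $\varphi(0)=0$ and
\begin{align*}
\varphi(A)&\le\varphi(B)+O(1)\quad\text{for }A\subseteq B,\\
\varphi(A+B)+\varphi(A\cap B)&\le\varphi(A)+\varphi(B)+O(1).
\end{align*}
The constants may depend on $A$ and $B$, but not on the member of the family. The first lemma adapts the induction on critical subspaces from~\cite{BCCT}.

\begin{lem}
\label{lem:BL}
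Let the subspaces $U_k\subseteq\Vc$ and the weights $w_k\ge0$ satisfy
\begin{equation}
\sum_kw_k\dim\frac{U_k+A}{A}\ \ge\ \dim\frac{\Vc}{A}
\label{eq:dimcond}
\end{equation}
for every subspace $A$. If $\varphi$ is almost submodular, then
\[
\varphi(\Vc)\le\sum_kw_k\varphi(U_k)+O(1).
\]
\end{lem}

\begin{IEEEproof}
We use induction on $\dim\Vc$, the case $\Vc=0$ being trivial. Condition~\eqref{eq:dimcond} consists of finitely many distinct inequalities, so the admissible weights form a polyhedron. Each admissible $w$ dominates a convex combination of its vertices, and $\varphi(U_k)\ge-O(1)$. It therefore suffices to treat a vertex $w$.

Suppose first that~\eqref{eq:dimcond} is strict for all $A$ other than $0$ and $\Vc$. Then exactly one $w_k$ is nonzero. Taking $A=U_k$ shows that $U_k=\Vc$, and taking $A=0$ shows that $w_k\ge1$. The claim follows.

Otherwise, equality holds for some $A\ne0,\Vc$. The subspaces $(U_k+A)/A$ inherit~\eqref{eq:dimcond} in $\Vc/A$. The subspaces $U_k\cap A$ satisfy it in $A$: for $A'\subseteq A$, subtract the equality at $A$ from the inequality at $A'$. By induction,
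\begin{align*}
\varphi(A)&\le\sum_kw_k\varphi(U_k\cap A)+O(1),\\
\varphi(\Vc)-\varphi(A)&\le\sum_kw_k[\varphi(U_k+A)-\varphi(A)]+O(1).
\end{align*}
Add these and apply submodularity. Only finitely many subspaces are used, and they do not depend on $\varphi$.
\end{IEEEproof}

Now take $s$ users and $m\ge sa$ scalar inputs, the first $sa$ of which belong to the sources. Let $H$ be an $sb\times m$ matrix of variables, and let $\FF$ be the field of complex rational functions in them. Let $U_k\subseteq\FF^m$ be spanned by the $a$ coordinate forms of source $k$ and the $b$ rows of $H$ that belong to destination $k$.

\begin{lem}
\label{lem:generic}
Let $r\le m\le(s-1)r$. Suppose that $s\ge r+3$, or $r$ divides $m$, or $(s,r,m)=(4,2,5)$. Then~\eqref{eq:dimcond} holds in $\FF^m$ with all $w_k=m/(sr)$.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: one complex example.} We use a Wronskian argument, as in~\cite{GK}. View $\CC^m$ as the dual of the space of polynomials of degree less than $m$. Let $Q_k$ be spanned by the derivatives of orders $0,\dots,r-1$ at the point $k$, for $k\in[1:s]$.

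Let $A\subsetneq\CC^m$ have annihilator $B$, of dimension $v\ge1$. Then $\rho_k=\dim((Q_k+A)/A)$ is the rank of $Q_k$ on $B$. We must show that
\begin{equation}
\sum_k\rho_k\ge srv/m.
\label{eq:rho}
\end{equation}
If $r$ divides $m$, any $m/r$ of the $Q_k$ span $\CC^m$, by Hermite interpolation. The corresponding $\rho_k$ sum to at least $v$, and averaging gives~\eqref{eq:rho}.

Otherwise $r<m<(s-1)r$. The Wronskian of $B$ is a nonzero polynomial of degree at most $v(m-v)$. The space $B$ has a basis with vanishing orders $o_1<\dots<o_v$ at $k$, and exactly $\rho_k$ of these are below $r$. The Wronskian vanishes at $k$ to order
\[
\sum_i(o_i-i+1)\ge(v-\rho_k)(r-\rho_k).
\]
Hence
\begin{equation}
\sum_k(v-\rho_k)(r-\rho_k)\le v(m-v).
\label{eq:wr}
\end{equation}

The function $(v-\rho)(r-\rho)$ is convex and strictly decreasing on $[0,\min\{v,r\}]$. If~\eqref{eq:rho} failed, the left side of~\eqref{eq:wr} would therefore exceed $v(m-v)\,sr(m-r)/m^2$. For $s\ge r+3$ we have
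\[
m(sr-m)\ge(r+1)(sr-r-1)\ge sr^2 .
\]
This says that $sr(m-r)\ge m^2$, which contradicts~\eqref{eq:wr}.

For $(s,r,m)=(4,2,5)$, the case $v=5$ is immediate. A failure of~\eqref{eq:rho} at $v=1,2,3,4$ means $\sum_k\rho_k\le1,3,4,6$, respectively. The left side of~\eqref{eq:wr} is then at least $6,7,8,6$, while the right side is $4,6,6,4$.

\emph{Step 2: the example is a channel.} With these weights,~\eqref{eq:dimcond} is equivalent to
\begin{equation}
\sum_k\dim(Q_k\cap A)\le\frac{sr}{m}\dim A.
\label{eq:cap}
\end{equation}
Thus any $j$ of the $Q_k$ span at least $jm/s\ge ja$ dimensions.

Rado's theorem~\cite{Rado} states that a list of subspaces has linearly independent representatives if every $i$ of them span at least $i$ dimensions. List each $Q_k$ a total of $a$ times. We obtain $a$ vectors in each $Q_k$ such that all $sa$ are independent. Extend them to a basis of $\CC^m$. In that basis, $Q_k=U_k(H_0)$ for some complex matrix $H_0$.

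\emph{Step 3: passage to $\FF$.} Suppose that some $A\subseteq\FF^m$ violates~\eqref{eq:cap} for the $U_k$. Then $A(H)$ violates it for the $U_k(H)$ at a dense set of complex matrices $H$. Let $H\to H_0$ along a sequence on which $A(H)$ converges in the Grassmannian. Since $\dim U_k(H_0)=r$, we have $U_k(H)\to Q_k$. Dimensions of intersections cannot drop in the limit, which contradicts Step 1.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:out1} and~\ref{thm:out2}}
\label{app:outer}

Take a reliable code with $n$ so large that Fano's inequality gives $\mathsf H(W_k|Y_k^n,H^n)\le n$ for all $k$. Here $\mathsf H$ denotes entropy.

\emph{Observations.} Let $\Omega$ consist of $H^n$ and some function of $(W,H^n)$. Subtract from the outputs the inputs that $\Omega$ is chosen to reveal, and let $X_t\in\CC^m$ collect the remaining inputs at time $t$. For a matrix $A$ over $\FF$ with $m$ columns, define
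\[
O_A=\big(A(H_t)X_t+Z_{A,t}\big)_{t\le n},
\]
where each observation has its own independent unit noise.

If $B=\Theta A$ for a matrix $\Theta$ over $\FF$, then $O_B-\Theta O_A$ consists of noise alone. Therefore
\begin{equation}
\tfrac1nI(W;O_B|O_A,\Omega)\le\EE\log\det(I+\Theta\Theta^\dagger)=O(1).
\label{eq:equiv}
\end{equation}
In the fading model the expectation is finite, because the logarithm of the modulus of a nonzero polynomial in Gaussian variables is integrable. In the fixed model we exclude the zeros of finitely many denominators.

For each subspace $A\subseteq\FF^m$, fix a basis matrix and set $\varphi(A)=\frac1nI(W;O_A|\Omega)$. By~\eqref{eq:equiv}, any collection of observations whose rows span $A$ has normalized information $\varphi(A)+O(1)$. Observations are independent given $(W,H^n)$, so their information about $W$ is a monotone submodular set function. Hence $\varphi$ is almost submodular.

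The Gaussian entropy bound, the inequality $1+xy\le(1+x)(1+y)$ and the power constraint give
\begin{equation}
\varphi(A)\le p\dim A+O(1).
\label{eq:dimbound}
\end{equation}
This proves~\eqref{eq:r1}, and also $\sum_kR_k\le Kbp+O(1)$.

A noisy copy of $X_k^n$ can be generated from $(W_k,H^n)$. Adding it to $Y_k^n$ thus contributes at most $\mathsf H(W_k|Y_k^n,H^n)$, and so
\begin{equation}
\varphi(U_k)\le\tfrac1nI(W;Y_k^n|\Omega)+O(1)\le bp+O(1).
\label{eq:Uk}
\end{equation}

\emph{Proof of~\eqref{eq:r3} and~\eqref{eq:m1}.} Let $\Omega$ reveal the messages and source inputs outside a set $S$ of $s$ users, so that $m=sa+M$. Fano's inequality gives
\[
\sum_{k\in S}R_k\le\varphi(\FF^m)+O(1).
\]
Whenever Lemma~\ref{lem:generic} applies, Lemma~\ref{lem:BL} and~\eqref{eq:Uk} yield
\begin{equation}
\sum_{k\in S}R_k\le\frac{b(sa+M)}{r}\,p+O(1).
\label{eq:gen}
\end{equation}

For $a=b=1$ and $s\ge M+2$, we have $2\le m\le2(s-1)$. Either $s\ge5$, or $m$ is even, or $(s,m)=(4,5)$. This proves~\eqref{eq:r3}.

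For $s=K\ge r+3$ and $M\le Kb-r$, we have $r\le m\le(K-1)r$, and~\eqref{eq:gen} is~\eqref{eq:m1}.

For $M>Kb-r$, the gains from source $1$ and the relay to destinations $2,\dots,K$ form a matrix of full row rank. Hence $U_2+\dots+U_K$ has dimension $(K-1)r$. Apply~\eqref{eq:Uk} to these subspaces and~\eqref{eq:dimbound} to a complement:
\begin{align*}
\varphi(\FF^m)&\le[(K-1)b+m-(K-1)r]\,p+O(1)\\
&=(a+M)p+O(1).
\end{align*}
This completes~\eqref{eq:m1}.

\emph{Proof of~\eqref{eq:m2}.} Let $\Omega=(H^n,J_1,\dots,J_K)$. It reveals $X_c^n$, so $m=Ka$, and Lemma~\ref{lem:generic} applies with $w_k=a/r$. Put $e_k=\mathsf H(J_k|H^n)/n\le C_k$. Since destination $k$ can decode $J_k$,
\begin{align*}
I(W;Y_k^n|\Omega)&\le I(W;Y_k^n|H^n)-I(J_k;Y_k^n|H^n)\\
&\le n(bp-e_k+O(1)).
\end{align*}
Fano's inequality, Lemma~\ref{lem:BL} and~\eqref{eq:Uk} now give
\begin{align*}
\sum_kR_k&\le\sum_ke_k+\varphi(\FF^m)+O(1)\\
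&\le\sum_ke_k+\frac ar\sum_k(bp-e_k)+O(1).
\end{align*}
This implies~\eqref{eq:m2}.

\emph{Proof of~\eqref{eq:r2}.} Let $\Omega$ consist of $H^n$, $J_k$ and all messages other than $W_j$ and $W_k$. Then
\begin{align*}
n(R_j+R_k)&\le nC_k+\mathsf H(W_j,W_k|\Omega)\\
&\le nC_k+I(W;Y_j^n|\Omega)\\
&\quad+I(W_k;Y_k^n|Y_j^n,W_j,\Omega)+2n.
\end{align*}
The first mutual information is at most $n(p+O(1))$. Given $(W_j,\Omega)$, every input except $X_k^n$ is known. The second is therefore at most $n\EE\log(1+|H_{kk}/H_{jk}|^2)$, as in~\eqref{eq:equiv}. This proves~\eqref{eq:r2}.

\section{Proof of Theorem~\ref{thm:scheme}}
\label{app:scheme}

The block has $n_0$ groups of $r$ uses and $bn_1$ groups of one use. We work over the field of rational functions in the free gains. A determinant is nonzero in this field as soon as it is nonzero for one numerical choice of the gains.

\emph{Step 1: alignment.} Let $\Gamma$ ($r\times b$) and $\Pi$ ($a\times r$) be a generator matrix and a parity-check matrix of a systematic maximum distance separable code over $\mathbb Q$. Thus $\Pi\Gamma=0$, any $b$ rows of $\Gamma$ are independent, and any $a$ columns of $\Pi$ are independent.

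In a group of $r$ uses, every transmitter, including the relay, picks $b$ input vectors $x^{(1)},\dots,x^{(b)}$. At use $i$ it sends $\sum_l\Gamma_{il}x^{(l)}$. Destination $k$ applies $\Pi$ at each of its antennas. This removes the relay and the other sources, whose gains are constant on the group.

The resulting $ab$ equations determine the $ab$ inputs of source $k$. To see this, set the direct gain from antenna $\alpha$ to antenna $\beta$ to $1$ at use $\alpha+\beta$, and to $0$ at the other uses. Antenna $\beta$ then sees $a$ distinct columns of $\Pi$, so it learns $\sum_l\Gamma_{\alpha+\beta,l}x^{(l)}_\alpha$ for each $\alpha$. For fixed $\alpha$, these values involve $b$ distinct rows of $\Gamma$, so they determine every $x_\alpha^{(l)}$.

Destination $k$ now subtracts its own source's signal from the $b$ systematic uses. Each group thus provides $b$ \emph{aligned slots}. In an aligned slot, destination $k$ learns $x_k$ and also observes
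\[
\sum_{j\ne k}H_{kj}x_j+G_kx_c .
\]

\emph{Step 2: combining slots.} We run the following construction $b$ times. Each run takes $n_1$ single uses, called \emph{ordinary slots} and numbered $1,\dots,n_1$. It also takes one aligned slot from each of the $n_0$ large groups, numbered $n_1+1,\dots,N$. Within a run, the relay matrices of different slots are independent variables.

Let $\Phi_f$ be the $f\times N$ matrix with entries $t^i$, where $0\le i<f$ and $1\le t\le N$. Any $f$ of its columns are independent, and the row spaces are nested in $f$. Each antenna of destination $j$ applies $\Phi_{f_j}$ to its $N$ observations. We call the results its \emph{statistics}.

The data of user $k$ in one run are its $an_0$ inputs in the aligned slots and the $bf_k$ values of its statistics. The relay will send a sum of $K$ signals, one per user. It is thus enough to treat one user $k$. For any data, we must choose its remaining inputs and its relay signal so that its statistics take the required values and all other statistics are zero.

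A \emph{cell} is a relay antenna in any slot, or an antenna of source $k$ in an ordinary slot. Let $\Lambda$ be the linear map from the values sent in the cells to the statistics of all destinations.

\emph{Step 3: the case $af_k^*+bf_k\ge an_1$.} This case includes all of (ii). We show that $\Lambda$ is onto and that its columns for the source cells are independent.

Choose receive antennas $i_1,\dots,i_a$ outside destination $k$, each having $f_k^*$ statistics. List all receive antennas, starting with these, then those of destination $k$, then the rest. Go around the cycle $1,\dots,N,1,\dots$, and give each antenna in turn as many consecutive slots as it has statistics. No antenna gets a slot twice.

By~\eqref{eq:budget} and the assumption of this case, under either (i) or (ii):
\begin{itemize}
\item each aligned slot is held by at most $M$ antennas;
\item each ordinary slot is held by at most $M+a$ antennas, at least $a$ of which are among the first $a+b$ in the list.
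\end{itemize}

In each slot, match the holders to distinct cells. In an ordinary slot, match source antenna $\alpha$ to $i_\alpha$ if $i_\alpha$ holds the slot. Match the remaining source antennas to holders at destination $k$. In every slot, match the holders that are left to relay antennas. All source cells are matched.

Now choose numerical gains. In each slot, set a relay gain or direct gain to $1$ if it joins a matched pair, and to $0$ otherwise. Set the cross gain from source antenna $\alpha$ to $i_\alpha$ to $1$ in all slots. Set the other cross gains of source $k$ to $0$.

Consider the square submatrix of $\Lambda$ on the matched cells. An antenna other than $i_1,\dots,i_a$ hears only its own cells, and its statistics determine them through an invertible submatrix of $\Phi_f$. Antenna $i_\alpha$ hears its own cells together with some cells of destination $k$, which are already determined. The submatrix is therefore block triangular and invertible, which proves both claims.

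Since $\Lambda$ is onto, the cells can cancel the contribution of the aligned inputs and produce any required statistics.

To count local symbols, set the relay signal to zero, and let the length-$N$ sequence on each antenna of source $k$ lie in $\ker\Phi_{f_k^*}$. These signals form a space of dimension $a(N-f_k^*)$. The cross gains are constant and the row spaces are nested, so all statistics outside destination $k$ vanish.

If the data of such a signal are zero, it is supported on the source cells and lies in $\ker\Lambda$. It is then zero. The space therefore maps injectively into the data space. Extend a basis of its image to a basis of the data space. The coordinates along the first $a(N-f_k^*)$ vectors are local symbols.

\emph{Step 4: the case $a=b=1$ and $f_k^*+f_k<n_1$.} Set the relay signal of user $k$ to zero. Let destination $j\ne k$ have $f_j=f_k^*$. Match $f_j$ source cells to destination $j$ and $f_k$ others to destination $k$. By the same triangular argument, the source cells map onto the statistics of these two destinations.

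We can thus give destination $k$ any statistics and make those of destination $j$ zero. The latter means that the source's sequence lies in $\ker\Phi_{f_k^*}$. Hence the statistics of all the other destinations vanish too, and every symbol of user $k$ is local.

Summing over the $b$ runs gives the stated counts.

\section{Proof of Theorem~\ref{thm:transfer}}
\label{app:transfer}

In both parts, we split $W_k$ into a shared part, which serves as $J_k$, and a local part. The two parts are mapped to the shared and the local symbols by independent random codebooks.

\emph{a) Fading model.} We match fading states, following the idea of~\cite{NGJV}. As part of the random code, draw $\ell$ independent blocks whose free gains are i.i.d.\ $\mathcal N_\CC(0,1)$. Call their matrices $\widehat H$. For each of the $T$ positions in a block, the $\ell$ matrices in that position are i.i.d.\ with the fading law.

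For each position, match these matrices to $\ell$ actual channel uses so as to minimize the average of $\|H-\widehat H\|^2$. Both empirical laws converge to the fading law in the mean square of the quadratic Wasserstein distance. The expected minimum therefore tends to zero as $\ell\to\infty$.

Apply the scheme for $\widehat H$ with independent unit Gaussian symbols. In each block, let $\lambda\ge1$ bound the Frobenius norms of the overall precoding and decoding matrices. These are rational in the gains, so we can choose $\lambda$ with $\EE\log\lambda<\infty$. Scale the precoders by $\sqrt{P/2}/\lambda$.

Given the gains, the linear decoder estimates each symbol with mean square error at most $2\lambda^4(1+\eta)/P$, where
\[
\eta=P\sum_{\rm block}\|H-\widehat H\|^2 .
\]
For fixed $P$, choose $\ell$ so that the mean of $\eta$, averaged over the blocks, is at most $1$. The mutual information per symbol is then, on average, at least
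\[
\log P-\log4-4\EE\log\lambda .
\]

The symbols are independent, so these bounds add over any set of symbols. Now code over many independent repetitions of the $\ell T$ channel uses. Each part of each message can carry $(p-\Delta)^+$ bits per symbol, with $\Delta$ depending only on the scheme. The rare codewords that exceed the energy constraint are replaced by zero. The shared part of $W_k$ has rate at most $c_kp$.

\emph{b) Fixed model.} We simulate varying gains inside the monomial constellations of~\cite{MGMK,MA}. Treat the $v$ entries of $H$ as variables, and let $q$ be a multiple of $T$. Give each variable $q$ distinct integer values, indexed by $\mathbb Z_q$. Each point of the grid $\mathbb Z_q^v$ then defines an integer channel matrix.

We tile the grid with blocks. Number the uses of a block by $\tau\in[0:T-1]$, and let $g(\tau)\in[0:T-1]$ label the group of use $\tau$. Take any grid point whose index for one chosen direct gain is divisible by $T$. Its $\tau$-th translate adds $\tau$ to all direct indices and $g(\tau)$ to all relay indices, and leaves the other indices unchanged. These sets of $T$ translates partition the grid.

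Within a tile, distinct free gains take distinct grid values. We can thus choose the integers so that no denominator of the scheme vanishes on any tile.

Run the scheme on all tiles, with data symbols in $[1:Q]$. User $k$ has $d_kq^v$ symbols, at most $c_kq^v$ of which are shared. Each transmit antenna obtains a rational function table on the grid. Interpolate it by a polynomial of degree less than $q$ in each variable. After multiplication by a common integer that does not depend on $Q$, these polynomials have integer coefficients of size $O(Q)$. In one real channel use, each antenna sends its polynomial evaluated at the true $H$, scaled by a common factor of order $\sqrt P/Q$.

Up to scale and noise, a receive antenna observes the value at $H$ of an integer polynomial of degree at most $q$ in each variable. The values of this polynomial on the grid are the noiseless outputs of the linear scheme. It therefore suffices to recover its $L=(q+1)^v$ coefficients.

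We use the following consequence of Kleinbock's theorem~\cite{Kl}. For every $\epsilon>0$ and almost every $H\in\CC^v$, there is $\kappa>0$ such that every nonzero integer polynomial in these $L$ monomials, with coefficients bounded by $Q'$, has modulus at least
\[
\kappa\,(Q')^{-(L-2)/2-\epsilon}
\]
at $H$.

The received points are thus separated by at least a constant times $\sqrt P\,Q^{-L/2-\epsilon}$. For $Q=\lfloor P^{1/(L+4\epsilon)}\rfloor$, this distance grows as a positive power of $P$, so the detection error vanishes. With outer codes, each symbol carries $(1-o(1))\log Q$ bits.

User $k$ obtains $d_kq^v/(L+4\epsilon)$ DoF, and its shared rate is at most $c_kp$. Let $\epsilon\to0$ and $q\to\infty$. Only countably many null sets of $H$ are excluded.

\section{Proof of Theorem~\ref{thm:causal}}
\label{app:causal}

A fully cognitive relay can simulate a causal one by generating its observations. The randomness used for this can be fixed without increasing the average error probability. Hence~\eqref{eq:r3} gives both converses.

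For achievability, use the scheme of Cor.~\ref{cor:price} with $c=M/K$ over many consecutive code blocks. During each block, the sources send the relay the shared message parts for the next block. The loss from the first block is negligible.

In a), the second band is a multiple access channel with $M$ receive antennas. Every set $S$ of sources has sum rate $\min\{|S|,M\}p-O(1)$ on it. It therefore supports $Mp/K-O(1)$ per source, and Thm.~\ref{thm:main} applies.

In b), include the entries of $F$ among the variables of Appendix~\ref{app:transfer}, keeping them constant on each tile. Each source adds a Gaussian codeword of unit power that carries its next shared part. At the destinations, this raises the noise power only by a constant.

Each relay antenna receives, up to scale, an integer polynomial of degree at most $q$ in each variable. It can detect this polynomial as a destination does, with vanishing error probability. By Fano's inequality, revealing these polynomials to the relay changes any mutual information by $o(p)$.

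Once they are subtracted, the Gaussian codewords pass through a multiple access channel with matrix $\sqrt P\,F$. For almost all $F$, this supports $M/K$ DoF per source, as the scheme requires.

\end{document}
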